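# Robust insurance without moral hazard: a characterisation of Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the loss distribution is known and the premium is based on the expected value, a deductible is optimal for every risk-averse buyer, so excluding moral hazard costs nothing. We determine for which buyers the exclusion remains free under model uncertainty. The buyer minimises the worst-case risk over a convex set of models, and the premium must be adequate under each of them. Consider the expected value premium and any monotone, continuous, law-invariant certainty equivalent on bounded losses. Comonotone contracts are optimal for all uncertainty sets and budgets if and only if the certainty equivalent is $\min_t G(t,\mathbf E(Y-t)_+)$, with $G$ quasi-convex, lower semicontinuous and non-decreasing in its second argument. A deductible with coinsurance is then optimal. The translation invariant and positively homogeneous members of this class are exactly the *Conditional Value-at-Risk* (CVaR) measures, and its only strictly monotone member is the mean. For continuous concave distortion premiums, we also find the exact worst-case factor by which excluding moral hazard raises the retained risk. This formula covers every law-invariant coherent risk measure and every distortion risk measure that exceeds the unloaded premium for some loss.

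**Keywords:** Uncertainty modelling; Robust optimal insurance; Comonotonicity; Conditional Value-at-Risk; Pareto optimality

## 1. Introduction

Two classical results support most of the literature on optimal insurance. Arrow (1963) showed that a deductible is optimal under the expected value premium, and Gollier and Schlesinger (1996) explained that only risk aversion is needed for this. Landsberger and Meilijson (1994) showed that risk-averse parties lose nothing by using comonotone contracts, under which nobody gains from a larger loss. Both results assume a single known loss distribution.

Asimit, Bignozzi, Cheung, Hu, and Kim (2017) replace that distribution by several plausible models. Their buyer minimises a worst-case risk, and their seller accepts a premium only if it is adequate under every model. They solve the CVaR problem by linear programming, with and without comonotonicity, and leave the choice between these two feasibility sets to the nature of the risk. They also ask whether robust contracts are economically acceptable to both parties.

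Related robust programs appear in Balbás, Balbás, Balbás, and Heras (2015), Asimit, Hu, and Xie (2019) and Bernard, Blier-Wong, and Lauzier (2026). It is known that ambiguity can change the shape of the optimal contract (Gollier, 2014; Birghila, Boonen, & Ghossoub, 2023). Conditions on *beliefs* that preserve comonotonicity are given by Chateauneuf, Dana, and Tallon (2000) and Strzalecki and Werner (2011). To our knowledge, the *preferences* that preserve it for every set of models have not been identified.

The premium constraint is essential to this question. In some formulations, such as that of Liu and Mao (2022), the premium is recomputed under the buyer's worst-case distribution. Here it is a number agreed in advance, so the buyer and the seller may fear different models.

This paper makes three contributions, all for convex sets of models.

1. The worst-case CVaR problem has a closed-form solution among all contracts, namely a deductible with coinsurance. Every continuous concave distortion premium has an analogous one-parameter family of risk measures (Theorem 3.1).
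2. For these premiums, we compute the largest possible cost of excluding moral hazard (Theorem 4.1). The risk measure is assumed to be law-invariant, monotone, translation invariant, positively homogeneous and comonotonic subadditive, and to exceed the unloaded premium for some loss. The cost vanishes only on the family just mentioned.
3. For the expected value premium, we identify all monotone, continuous, law-invariant certainty equivalents for which comonotone contracts are always optimal (Theorem 5.1). Neither convexity nor risk aversion is assumed. Adding translation invariance and positive homogeneity leaves only CVaR, with the mean included as level zero. Among risk-averse buyers, the same class is characterised by the existence of a least favourable model.

Other characterisations of CVaR are due to Wang and Zitikis (2021), Embrechts, Mao, Wang, and Wang (2021) and Blier-Wong, Lauzier, and Van Oosten (2026). The closest to ours is that of Wang, Wang, and Zitikis (2022), who obtain mixtures of the mean and CVaR from efficient deductible contracts under one model. Proper mixtures of this kind fail our requirement.

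Section 2 sets out the problem, and Sections 3, 4 and 5 prove the three results in turn. Examples are collected in Section 6, and Section 7 concludes.

## 2. Background and problem definition

### 2.1. Robust optimal insurance

A *model* is a probability law $\mathcal P$ for the loss $X\ge0$. An *uncertainty set* $\mathcal S$ is a non-empty convex set of models supported in a common bounded interval. It is *finitely generated* if it is the convex hull of finitely many finitely supported laws, and it is a *two-model set* if two such laws suffice.

The seller pays $R(X)$ and the buyer retains $I(X)=X-R(X)$. We use four nested sets of Borel contracts:
$$
\begin{aligned}
\mathcal C&=\{R: 0\le R(x)\le x\},&
\mathcal C^{\uparrow}&=\{R\in\mathcal C: I\text{ is non-decreasing}\},\\
\mathcal C^{co}&=\{R\in\mathcal C^{\uparrow}: R\text{ is non-decreasing}\},&
\mathcal C^{cl}&=\{c(x-d)_+: 0\le c\le1,\ d\ge0\}.
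\end{aligned}
$$
The comonotone contracts $\mathcal C^{co}$ exclude moral hazard. The *change-loss* contracts $\mathcal C^{cl}$ combine a deductible with coinsurance.

Premiums are based on the distortion principle
$$
\mathbb H_{\mathcal P}(Y)=\int_0^\infty h\big(\mathcal P(Y>y)\big)\,dy. \tag{2.1}
$$
The expected value principle corresponds to $h(s)=s$. The following assumption holds throughout.

**Assumption 2.1.** The function $h$ is continuous, concave and non-decreasing, with $h(0)=0$ and $h(1)=1$. The buyer's criterion $\rho$ is a real-valued function of the law of a bounded non-negative loss. It is monotone, i.e. $Y\le Z$ implies $\rho(Y)\le\rho(Z)$.

It is standard that $\mathbb H$ is then monotone, positively homogeneous, subadditive and comonotonic additive (Denneberg, 1994). We apply $\rho$ to both random variables and laws. We write $\bar\rho=\sup_{\mathcal P\in\mathcal S}\rho_{\mathcal P}$ and $\bar{\mathbb H}=\sup_{\mathcal P\in\mathcal S}\mathbb H_{\mathcal P}$.

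Given a loading $\theta\ge0$, a fixed cost $\omega_0\ge0$ and a premium cap $\bar P\ge\omega_0$, the problem of Asimit et al. (2017), posed over $\mathcal S$, is
$$
\min_{R,\,P}\ \bar\rho\big(X-R(X)+P\big)\quad\text{s.t.}\quad \omega_0+(1+\theta)\bar{\mathbb H}\big(R(X)\big)\le P\le\bar P. \tag{2.2}
$$

Once the premium is paid, it buys a fixed amount $b\ge0$ of cover. We call $R$ *affordable* if $\bar{\mathbb H}(R(X))\le b$, and define
$$
W(b;\mathcal S)=\inf\big\{\bar\rho(I(X)): R\in\mathcal C\text{ is affordable}\big\}. \tag{2.3}
$$
Replacing $\mathcal C$ by the smaller sets gives $W^\uparrow$, $W^{co}$ and $W^{cl}$. Clearly,
$$
\sup_{\mathcal P\in\mathcal S}W(b;\{\mathcal P\})\le W(b;\mathcal S)\le W^\uparrow(b;\mathcal S)\le W^{co}(b;\mathcal S)\le W^{cl}(b;\mathcal S). \tag{2.4}
$$

### 2.2. Properties of risk measures

For a law $\mu$, let $\pi_\mu(t)=\int(y-t)_+\,\mu(dy)$. The following properties are assumed only where stated.

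- (a) *Translation invariance*: $\rho(Y+m)=\rho(Y)+m$ for $m\ge0$.
- (b) *Positive homogeneity*: $\rho(\lambda Y)=\lambda\rho(Y)$ for $\lambda\ge0$.
- (c) *Comonotonic subadditivity*: $\rho(Y+Z)\le\rho(Y)+\rho(Z)$ for comonotone $Y,Z$.
- (d) *Normalisation*: $\rho(\delta_x)=x$ for every point mass $\delta_x$.
- (e) *Continuity*: $\rho(\mu_n)\to\rho(\mu)$ if $\mu_n\to\mu$ weakly and the supports are uniformly bounded.
- (f) *Risk aversion*: $\rho(\mu)\le\rho(\nu)$ if $\pi_\mu\le\pi_\nu$ on $[0,\infty)$.

Law-invariant coherent risk measures and distortion risk measures, including Value-at-Risk (VaR), satisfy (a)–(c). Under (a), the optimal value of (2.2) over $\mathcal C$ is
$$
\omega_0+\inf_{0\le b\le B}\{W(b;\mathcal S)+(1+\theta)b\},\qquad B=\frac{\bar P-\omega_0}{1+\theta}, \tag{2.5}
$$
and similarly over the other contract sets.

For $1\le\kappa<\infty$, define
$$
\rho^\kappa_{\mathcal P}(Y)=\int_0^\infty\min\{\kappa h(\mathcal P(Y>y)),1\}\,dy=\min_{t\ge0}\big\{t+\kappa\,\mathbb H_{\mathcal P}\big((Y-t)_+\big)\big\}. \tag{2.6}
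$$
The two expressions agree because $h(\mathcal P(Y>y))$ is non-increasing in $y$. As $\kappa\to\infty$ they increase to the essential supremum, denoted by $\rho^\infty$. If $h(s)=s$, then (2.6) is the formula of Rockafellar and Uryasev (2000) for $\mathrm{CVaR}_\alpha$ with $\alpha=1-1/\kappa$.

We use the following form of the minimax theorem (Fan, 1953). Let $K\subset\mathbb R^n$ be compact and convex, and let $L$ be convex. If $f:K\times L\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_K\sup_Lf=\sup_L\min_Kf$.

## 3. CVaR robust optimisation

We first solve the problem for $\rho^\kappa$. Interchanging the minimum in (2.6) with the worst case is the device of Zhu and Fukushima (2009). For a single model, the optimality of contracts with a deductible under CVaR is well known; see Tan, Weng, and Zhang (2011).

Put $\Pi(t)=\bar{\mathbb H}((X-t)_+)$, which is convex, non-increasing and continuous. The change-loss contract
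$$
R_{t,b}(x)=\min\{1,b/\Pi(t)\}\,(x-t)_+ \tag{3.1}
$$
is affordable, where the coefficient is $1$ if $\Pi(t)=0$. Its retention satisfies
$$
\bar{\mathbb H}\big((I(X)-t)_+\big)=(\Pi(t)-b)_+. \tag{3.2}
$$

**Theorem 3.1.** *Let $\rho=\rho^\kappa$ with $1\le\kappa<\infty$. For every uncertainty set and every $b\ge0$, all quantities in (2.4) equal*
$$
\min_{t\ge0}\{t+\kappa(\Pi(t)-b)_+\}, \tag{3.3}
$$
*and $R_{t,b}$ is optimal for any minimiser $t$.*

*Further, let $t_\gamma$ be the smallest minimiser of $t+\gamma\Pi(t)$ on $[0,\infty)$, and let $d_B=\inf\{t\ge0:\Pi(t)\le B\}$. If $1+\theta<\kappa$, then Problem (2.2) over $\mathcal C$ is solved by $R_{d,B}$, at its lowest feasible premium, with*
$$
d=\operatorname{median}\{t_{1+\theta},\,d_B,\,t_\kappa\}.
$$

**Proof.** By (2.6) and (3.2), the worst-case risk of $R_{t,b}$ is at most $t+\kappa(\Pi(t)-b)_+$.

For the lower bound, let $\Pi_{\mathcal P}(t)=\mathbb H_{\mathcal P}((X-t)_+)$. Every contract satisfies
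$$
(X-t)_+\le(I(X)-t)_++R(X). \tag{3.4}
$$
Subadditivity of $\mathbb H$ and (2.6) therefore give
$$
W(b;\{\mathcal P\})\ge\min_t\{t+\gamma(\Pi_{\mathcal P}(t)-b)\}\quad\text{for all }\gamma\in[0,\kappa].
$$
All minima over $t$ may be restricted to $[0,\kappa\Pi(0)]$. The function $\Pi_{\mathcal P}(t)$ is convex in $t$ and concave in $\mathcal P$. Applying the minimax theorem first in $\mathcal P$ and then in $\gamma$ yields
$$
\sup_{\mathcal P\in\mathcal S}W(b;\{\mathcal P\})\ge\sup_{0\le\gamma\le\kappa}\min_t\{t+\gamma(\Pi(t)-b)\}=\min_t\{t+\kappa(\Pi(t)-b)_+\}.
$$
This proves the first part.

Now insert (3.3) into (2.5). For fixed $t$, the best choice of $b$ is $\min\{B,\Pi(t)\}$. The remaining objective is continuous in $t$. It equals $t+\kappa\Pi(t)$ plus a constant for $t<d_B$, and $t+(1+\theta)\Pi(t)$ plus a constant for $t\ge d_B$. Both pieces are convex and $t_{1+\theta}\le t_\kappa$, so the stated median is a minimiser. $\square$

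**Remark 3.1.** The proof also covers unbounded losses with $\bar{\mathbb H}(X)<\infty$. The equality $W=W^{cl}$ holds for $\rho^\infty$ too. Indeed, if $I(X)\le t$ almost surely under every model, then $R(X)\ge(X-t)_+$, so the deductible $t$ is affordable whenever $R$ is.

## 4. The cost of excluding moral hazard

In this section $\rho$ satisfies (a)–(c). Let $g(s)$ be the risk of a loss that equals $1$ with probability $s$ and $0$ otherwise. Define
$$
\kappa=\sup_{0<s\le1}\frac{g(s)}{h(s)},\qquad \Gamma=\sup_Y\frac{\rho^\kappa(Y)}{\rho(Y)}, \tag{4.1}
$$
where $Y$ ranges over bounded non-negative losses that are not almost surely zero. Either quantity may be infinite.

A finitely valued loss is a comonotone sum of multiples of indicators, and $g\le\min\{\kappa h,1\}$. Hence (b) and (c) give
$$
\rho\le\rho^\kappa \tag{4.2}
$$
for such losses. The inequality extends to bounded $Y$ by (a) and the approximation $\lfloor nY\rfloor/n$. Thus $\Gamma\ge1$, with equality exactly when $\rho=\rho^\kappa$. Moreover, $\kappa>1$ exactly when $\rho(Y)>\mathbb H(Y)$ for some $Y$.

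The next lemma shows that two models can force a buyer who avoids moral hazard to bear almost $\rho^\kappa(Y)$ in place of $\rho(Y)$. One model exhausts the premium. The other has slightly larger loss values but a less likely tail, and monotonicity of the retention prevents the buyer from using the premium left over in that model.

**Lemma 4.1.** *Let $Y\ge0$ be finitely valued, $1\le\gamma<\kappa$ and $\eta>0$. There are a two-model set $\mathcal S$ and $b>0$ such that $W(b;\mathcal S)\le\rho(Y)$, while every $R\in\mathcal C^\uparrow$ satisfies*
$$
\bar\rho(I(X))\ge\rho^\gamma(Y)-\eta+\gamma\big(b-\bar{\mathbb H}(R(X))\big). \tag{4.3}
$$

**Proof.** By (4.1) and the continuity of $h$, there are $0<r<s<1$ with $g(r)>\gamma h(s)$. Then $h(s)<1$, so the concave function $h$ is strictly increasing on $[0,s]$.

Write $Y=q(V)$, with $V$ uniform on $(0,1)$ and $q$ non-decreasing, and take $M>z>\max q$. Let $\mathcal P_0$ be the law of $Y+M\,\mathbb I_{\{V>1-s\}}$, and put
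$$
\mathcal P_1=(1-r)\delta_z+r\delta_{M+z},\qquad \mathcal P_\lambda=(1-\lambda)\mathcal P_0+\lambda\mathcal P_1,\qquad \mathcal S=\{\mathcal P_\lambda:0\le\lambda\le1\}.
$$

Define $R_0(x)=M$ on $[M,M+z)$, $R_0(x)=x$ at $x=z$ and $x=M+z$, and $R_0(x)=0$ elsewhere. The retention has the law of $Y$ under $\mathcal P_0$ and vanishes under $\mathcal P_1$. Its worst-case risk is therefore $\rho(Y)$. Setting $b=\bar{\mathbb H}(R_0(X))$ gives $W(b;\mathcal S)\le\rho(Y)$.

A direct calculation from (2.1) shows that
$$
\begin{aligned}
\mathbb H_{\mathcal P_\lambda}(R_0(X))-Mh(s)={}&z\big[h(s+\lambda(1-s))-h(s)+h(\lambda r)\big]\\
&-(M-z)\big[h(s)-h(s-\lambda(s-r))\big].
\end{aligned}
$$
The first term is at most $2z$, and it is at most $\eta/\gamma$ on some interval $[0,\lambda_0]$ that does not depend on $M$. The second bracket is non-negative, and it is bounded away from zero for $\lambda\ge\lambda_0$. We may therefore fix $M$ so large that
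$$
b\le Mh(s)+\eta/\gamma. \tag{4.4}
$$

Now take $R\in\mathcal C^\uparrow$, and set $u=I(M+z)$ and $\tau=\min\{I(z),q(1-s)\}$, so that $0\le\tau\le u$. Consider first the model $\mathcal P_0$.

- On $\{V\le1-s\}$ we have $I(X)\le\min\{Y,I(z)\}=Y\wedge\tau$.
- On $\{V>1-s\}$ we have $I(X)\le u$ and $Y\wedge\tau=\tau$.

Consequently,
$$
X\le Y\wedge\tau+(u-\tau)\mathbb I_{\{V>1-s\}}+R(X).
$$
Comonotonic additivity gives $\mathbb H_{\mathcal P_0}(X)=\mathbb H(Y\wedge\tau)+\mathbb H((Y-\tau)_+)+Mh(s)$. Subadditivity then implies
$$
(u-\tau)h(s)\ge\mathbb H((Y-\tau)_+)+Mh(s)-\bar{\mathbb H}(R(X)). \tag{4.5}
$$

Under $\mathcal P_1$, the retention is at least $\tau+(u-\tau)\mathbb I_{\{X=M+z\}}$. Hence
$$
\bar\rho(I(X))\ge\tau+(u-\tau)g(r)\ge\tau+\gamma(u-\tau)h(s).
$$
Substituting (4.5) and using (2.6) and (4.4) proves (4.3). $\square$

**Theorem 4.1.** *Let $\rho$ satisfy (a)–(c), and suppose that $\kappa>1$.*

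*(i) If $\Gamma<\infty$, then $W^{co}\le W^{cl}\le\Gamma W$ for every uncertainty set and every $b$.*

*(ii) For every $\Gamma'\in(0,\Gamma)$, there are a two-model set and $b>0$ for which $W^{co}\ge W^\uparrow>\Gamma'W$.*

*In particular, $W^{co}=W$ for all uncertainty sets and all $b$ if and only if $\rho=\rho^\kappa$.*

**Proof.** Let a subscript indicate the risk measure used. By (4.2), Theorem 3.1 and Remark 3.1,
$$
W^{cl}_\rho\le W^{cl}_{\rho^\kappa}=W_{\rho^\kappa}\le\Gamma W_\rho,
$$
which is (i).

For (ii), choose $Y$ with $\rho^\kappa(Y)>\Gamma'\rho(Y)$. After rounding down to a fine grid, we may assume that $Y$ is finitely valued. By monotone convergence, there are $\gamma\in(1,\kappa)$ and $\eta>0$ with $\rho^\gamma(Y)-\eta>\Gamma'\rho(Y)$. Lemma 4.1 now gives $W^\uparrow>\Gamma'W$. $\square$

Thus change-loss contracts carry the same worst-case guarantee as the whole class of comonotone contracts. The characterisation also holds when the buyer chooses the premium, and one fixed loading is enough.

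**Corollary 4.1.** *Let $\rho$ satisfy (a)–(c). Fix $\omega_0$ and $\theta$, with $1+\theta<\kappa$. The optimal values of (2.2) over $\mathcal C$ and $\mathcal C^{co}$ agree for all two-model sets and all $\bar P$ if and only if $\rho=\rho^\kappa$. For the expected value premium, this means that $\rho$ is a CVaR or the essential supremum.*

**Proof.** Sufficiency follows from (2.5) and Theorem 4.1. If $\rho\ne\rho^\kappa$, apply Lemma 4.1 with $\gamma\in(1+\theta,\kappa)$, $Y$ and $\eta$ chosen so that $\rho^\gamma(Y)-\eta>\rho(Y)$. Set $\bar P=\omega_0+(1+\theta)b$. The value over $\mathcal C$ is at most $\rho(Y)+\bar P$. By (4.3), the value over $\mathcal C^{co}$ is at least $\rho^\gamma(Y)-\eta+\bar P$. $\square$

**Remark 4.1.** If $1+\theta\ge\kappa$, then (c) and (4.2) show that no comonotone contract improves on buying no insurance.

**Remark 4.2.** The lower bound in Lemma 4.1 uses only $\mathcal P_0$ and $\mathcal P_1$. The negative results of this section therefore also hold for a finite list of models without mixtures, which is the formulation of Asimit et al. (2017).

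The disjoint supports are inessential when $\rho$ satisfies (e). Restrict $\lambda$ to $[\varepsilon,1-\varepsilon]$, so that all models are equivalent. The contract $R_0$ remains affordable, with risk at most $\rho(Y)$. On the finite support the comonotone contracts form a compact set, so by continuity the strict gap persists for small $\varepsilon$.

## 5. General preferences and Pareto optimality

From now on $h(s)=s$. We drop (a)–(c) and assume only (d) and (e), so that $\rho$ is an arbitrary monotone and continuous certainty equivalent. This includes expected utility with a continuous, strictly increasing utility, as well as its rank-dependent version with continuous weighting.

### 5.1. The characterisation

**Theorem 5.1.** *Let $h(s)=s$ and let $\rho$ satisfy (d) and (e). The following statements are equivalent, each equality or optimality claim being required for all $b\ge0$.*

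*(i) For every uncertainty set, a change-loss contract attains $W(b;\mathcal S)$.*

*(ii) $W^{co}=W$ for every finitely generated set.*

*(iii) $\rho$ is risk averse, and $W^{co}=W$ for every two-model set.*

*(iv) $\rho$ is risk averse, and $W(b;\mathcal S)=\sup_{\mathcal P\in\mathcal S}W(b;\{\mathcal P\})$ for every finitely generated set.*

*(v) There is a lower semicontinuous, quasi-convex function $G:[0,\infty)^2\to[0,\infty]$, non-decreasing in its second argument, such that*
$$
\rho(Y)=\min_{t\ge0}G\big(t,\mathbf E(Y-t)_+\big). \tag{5.1}
$$

To derive (v) from the other statements, we use the function
$$
G(t,a)=\sup\{\rho(\nu):\pi_\nu(t)\le a\} \tag{5.2}
$$
and the two-point laws
$$
\Lambda(t,a,\varepsilon)=(1-\varepsilon)\delta_t+\varepsilon\,\delta_{t+a/\varepsilon}.
$$
The first lemma produces acceptable laws of this form. The second shows that they are extremal in (5.2) as $\varepsilon\to0$.

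**Lemma 5.1.** *Suppose that $W^\uparrow=W$ for all two-model sets and all $b$. Let $0<\varepsilon'<\varepsilon<1$, and let $\mu$ be a finitely supported law whose highest point has mass at least $\varepsilon$. Let $\nu=\Lambda(s,c,\varepsilon')$ with $s,c\ge0$, and suppose that $\rho\le v$ on all mixtures of $\mu$ and $\nu$. Then, for every $w>v$, there are $t\in[0,w]$ and $a\ge0$ such that*
$$
\rho(\Lambda(t,a,\varepsilon'))\le w,\qquad a\ge\frac{\varepsilon'}{\varepsilon}\,\pi_\mu(t),\qquad t+a\ge s+c.
$$

**Proof.** Let $y$ be the highest point of $\mu$, take $z>\max\{y,s\}$, and put
$$
x_0=y+\frac b\varepsilon,\qquad x_1=s+\frac{c+b-(1-\varepsilon')(z-s)}{\varepsilon'}.
$$
Since $\varepsilon'<\varepsilon$, we can fix $b\ge z$ so large that $z<x_0<x_1$. Let $\mathcal S$ be generated by
$$
\mathcal P_0=\mu-\varepsilon\delta_y+\varepsilon\delta_{x_0},\qquad \mathcal P_1=(1-\varepsilon')\delta_z+\varepsilon'\delta_{x_1}.
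$$

Consider the contract that reduces $x_0$ to $y$, $z$ to $s$ and $x_1$ to $s+c/\varepsilon'$, and pays nothing elsewhere. Its expected payment is $b$ under both models, and its retained laws are $\mu$ and $\nu$. Thus $W(b;\mathcal S)\le v$, and some affordable $R\in\mathcal C^\uparrow$ has worst-case risk at most $w$.

For this contract set $t=I(z)$ and $a=\varepsilon'(I(x_1)-t)$. The retained law under $\mathcal P_1$ is $\Lambda(t,a,\varepsilon')$. Hence its risk is at most $w$, and $t\le w$. Since $\mathbf E_{\mathcal P_1}X=b+s+c$, affordability gives $t+a\ge s+c$.

The remaining inequality is trivial if $t>y$. Otherwise $\pi_{\mathcal P_0}(t)=\pi_\mu(t)+b$. As $I\le t$ on $[0,z]$, inequality (3.4) yields
$$
\pi_\mu(t)\le\mathbf E_{\mathcal P_0}(I(X)-t)_+\le\varepsilon\,(I(x_1)-t)=\frac{\varepsilon}{\varepsilon'}\,a.\qquad\square
$$

**Lemma 5.2.** *Suppose that $\rho$ is risk averse or satisfies Theorem 5.1(ii), and define $G$ by (5.2). If $t_n\to t$, $\varepsilon_n\to0$, $\liminf a_n\ge a$ and $\limsup\rho(\Lambda(t_n,a_n,\varepsilon_n))\le v<\infty$, then $G(t,a)\le v$.*

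**Proof.** Monotonicity gives $t\le v$. Let $\nu$ satisfy $\pi_\nu(t)\le a$ and be supported in $[0,\zeta]$. We must show that $\rho(\nu)\le v$. If $a=0$, then $\rho(\nu)\le t\le v$, so assume that $a>0$.

Fix $\delta>0$ and let $Z=(Z_0-\delta)_+$, where $Z_0$ has law $\nu$. The function $\pi_\nu$ is strictly decreasing while it is positive. We can therefore choose $a'$ with
$$
a'':=\pi_\nu(t+\delta/2)<a'<a.
$$
Put $\Lambda_n=\Lambda(t_n,a',\varepsilon_n)$. Then $\limsup\rho(\Lambda_n)\le v$, and $\mathbf E(Z-t_n)_+\le a''$ for large $n$. It suffices to prove that
$$
\rho(Z)\le\rho(\Lambda_n)\quad\text{for all large }n, \tag{5.3}
$$
since we may then let $n\to\infty$ and $\delta\to0$.

*Case 1: $\rho$ is risk averse.* For $y\le t_n$, we have $\mathbf E(Z-y)_+\le a''+t_n-y\le\pi_{\Lambda_n}(y)$. For $t_n\le y\le\zeta$ and large $n$, we have $\mathbf E(Z-y)_+\le a''\le a'-\varepsilon_n\zeta\le\pi_{\Lambda_n}(y)$. For $y>\zeta$, the left-hand side vanishes. This proves (5.3).

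*Case 2: statement (ii) holds.* Fix $n$ so large that, in addition, $\rho(\Lambda_n)<v+1$ and $e:=\varepsilon_n(v+1)<a'-a''$. Take $w\in(\rho(\Lambda_n),v+1)$. Let $Y$ have law $\Lambda_n$, and choose $z>\max Y$ and $M=2z$. Take integers
$$
N\ge3,\qquad L\ge N\Big(1+\frac{\zeta+e}{a'-e}\Big)+1,
$$
and put $b=NM$.

Let $\mathcal S$ be the convex hull of the following two families of laws, in which $\xi$ takes values in $\{0,\dots,L\}$:

- the laws of $M\xi+Y$, with $\xi$ independent of $Y$ and $\mathbf E\xi=N$;
- the laws of $M\xi+z$, with $\mathbf E\xi\le N-1$.

Both families are polytopes, so $\mathcal S$ is finitely generated. Consider the contract that pays $iM$ on $[iM,iM+z)$, the whole loss at the points $iM+z$, and nothing elsewhere. It is affordable, and its retained laws are mixtures of $\Lambda_n$ and $\delta_0$. By (ii), some affordable $R\in\mathcal C^{co}$ therefore has worst-case risk at most $w$.

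For this contract, put $J(i)=\mathbf E\,I(iM+Y)$. Since $\delta_z\in\mathcal S$, we have $I(z)\le w$, and hence $J(0)\le t_n+e$. Affordability under the first family gives $\mathbf EJ(\xi)\ge t_n+a'$ whenever $\mathbf E\xi=N$. So the lower convex envelope of $J$ is at least $t_n+a'$ at the interior point $N$ of $[0,L]$. A supporting line at that point provides $\sigma\in\mathbb R$ with
$$
I(iM+z)\ge J(i)\ge t_n+a'+\sigma(i/N-1),\qquad i=0,\dots,L. \tag{5.4}
$$
Taking $i=0$ shows that $\sigma\ge a'-e>0$.

Now set
$$
T=(Z-t_n)_++e,\qquad \xi_0=\Big\lceil N\Big(1+\frac{T-a'}{\sigma}\Big)\Big\rceil.
$$
We have $e\le T\le\zeta+e$ and $\mathbf ET\le a'$. Hence $0\le\xi_0\le L$ and $\mathbf E\xi_0\le N+1$. By (5.4),
$$
I(M\xi_0+z)\ge t_n+T\ge Z.
$$
Let $\xi$ equal $\xi_0$, except on an independent event of probability $2/N$, where it is zero. Then $\mathbf E\xi\le N-1$, so the law of $M\xi+z$ belongs to $\mathcal S$. By monotonicity,
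$$
\rho\big((1-2/N)\operatorname{law}(Z)+(2/N)\delta_0\big)\le w.
$$
Letting $N\to\infty$ and then $w\downarrow\rho(\Lambda_n)$ proves (5.3). $\square$

**Proof of Theorem 5.1.**

*Step 1: (v) implies (i)–(iv).* Risk aversion is immediate from (5.1). Applying (5.1) to $\delta_{t+a}$ gives $G(t,a)\ge t+a$. Hence the sets $K_w=\{G\le w\}$ are compact and convex.

Let $v=\sup_{\mathcal P\in\mathcal S}W(b;\{\mathcal P\})$ and $w>v$. By (5.1) and (3.4), each $\mathcal P\in\mathcal S$ admits $(t,a)\in K_w$ with $\pi_{\mathcal P}(t)-a\le b$. The left-hand side is convex in $(t,a)$ and affine in $\mathcal P$. By the minimax theorem, one pair in $K_w$ serves all models. Letting $w\downarrow v$ and using compactness, we obtain
$$
(t,a)\in K_v\quad\text{with}\quad\Pi(t)\le a+b. \tag{5.5}
$$
By (3.2) and (5.1), the worst-case risk of $R_{t,b}$ is at most $G(t,a)\le v$. All quantities in (2.4) are therefore equal, which proves (i)–(iv).

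Clearly (i) implies (ii). It remains to derive (v) from each of (ii), (iii) and (iv).

*Step 2: each of (ii)–(iv) gives $W^\uparrow=W$ on two-model sets.* This is clear for (ii) and (iii), so assume (iv). We first recall Arrow's theorem in the form
$$
W(b;\{\mathcal P\})=\rho_{\mathcal P}(X\wedge d_{\mathcal P}),\qquad d_{\mathcal P}=\min\{d\ge0:\pi_{\mathcal P}(d)\le b\}. \tag{5.6}
$$
Indeed, (3.4) shows that any affordable contract has $\mathbf E_{\mathcal P}(I(X)-t)_+\ge(\pi_{\mathcal P}(t)-b)_+$ for all $t\ge0$, and the deductible $d_{\mathcal P}$ attains equality. In particular, (5.6) is non-decreasing in $\mathcal P$ for first-order stochastic dominance.

Let $\mathcal S$ be a two-model set supported on the finite set $F$. Let $\mathcal S'$ consist of all laws on $F$ that are stochastically dominated by a member of $\mathcal S$. It is a projection of a polytope, so it is finitely generated.

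Take $R\in\mathcal C$ affordable for $\mathcal S'$, and define $I^*(x)=\max\{I(y):y\in F,\ y\le x\}$, with $\max\emptyset=0$. The contract $x-I^*(x)$ lies in $\mathcal C^\uparrow$ and pays at most $R$ on $F$, so it is affordable for $\mathcal S$. On $F$ we have $I^*=I\circ\phi$ for a map $\phi:F\to F$ with $\phi(x)\le x$, and $\phi$ sends laws in $\mathcal S$ to laws in $\mathcal S'$. Therefore
$$
W^\uparrow(b;\mathcal S)\le W(b;\mathcal S')=\sup_{\mathcal P\in\mathcal S'}W(b;\{\mathcal P\})=\sup_{\mathcal P\in\mathcal S}W(b;\{\mathcal P\})\le W(b;\mathcal S).
$$
Both lemmas are thus available under any of (ii)–(iv). From now on $G$ is given by (5.2).

*Step 3: the representation.* Clearly $G$ is non-decreasing in $a$, with $G(t,0)=t$ and $G(t,a)\ge t+a$. Suppose that $(t_n,a_n)\to(t,a)$ and $G(t_n,a_n)\le v$. Then $\rho(\Lambda(t_n,a_n,1/n))\le v$, so $G(t,a)\le v$ by Lemma 5.2. Hence $G$ is lower semicontinuous.

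By definition, $\rho(\mu)\le G(t,\pi_\mu(t))$ for every $t$. For the reverse inequality, let $\mu$ be finitely supported. For large $n$, apply Lemma 5.1 with $\nu=\delta_0$, $v=\rho(\mu)$ and
$$
\varepsilon=\frac1n,\qquad \varepsilon'=\frac1{n+1},\qquad w=v+\frac1n. \tag{5.7}
$$
Along a subsequence, the resulting pairs satisfy $t_n\to t$ and $\liminf a_n\ge\pi_\mu(t)$. Lemma 5.2 gives $G(t,\pi_\mu(t))\le\rho(\mu)$.

For general $\mu$, round the loss down to multiples of $1/n$. The corresponding minimisers lie in $[0,\rho(\mu)]$, and lower semicontinuity gives the same inequality at any of their limit points. This proves (5.1).

*Step 4: quasi-convexity.* Fix $v\ge0$. Then
$$
\{G\le v\}=\{(t,a):0\le t\le v,\ 0\le a\le\beta(t)\},\qquad \beta(t)=\max\{a:G(t,a)\le v\}.
$$
We must show that $\beta$ is concave. Since $\pi_\nu(t)\le\pi_\nu(t')+(t'-t)_+$, we have
$$
G(t',a)\le G\big(t,a+(t'-t)_+\big). \tag{5.8}
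$$
It follows that
$$
\beta(t')\ge\beta(t)-(t'-t)_+\quad\text{for }t,t'\in[0,v]. \tag{5.9}
$$
In particular, $\beta$ is continuous.

Next, $\beta(s)>0$ for $s<v$. Indeed, by (e), the law $\mu=(1-\varepsilon)\delta_s+\varepsilon\delta_{v+1}$ has $\rho(\mu)\le v$ for small $\varepsilon>0$. Step 3 gives $t\le v$ with $\beta(t)\ge\pi_\mu(t)>(s-t)_+$, and (5.9) applies.

Take $0\le t_1<t_2<v$, and write
$$
\Delta=t_2-t_1,\qquad \bar t=\frac{t_1+t_2}2,\qquad \bar\beta=\frac{\beta(t_1)+\beta(t_2)}2.
$$
Suppose that $\Delta\le2\bar\beta$. This holds throughout a neighbourhood of each point of $[0,v)$.

Consider the convex set $\mathcal D=\{\mu:\pi_\mu(t_1)+\pi_\mu(t_2)\le2\bar\beta\}$. Each of its members satisfies $\pi_\mu(t_i)\le\beta(t_i)$ for some $i$, so $\rho\le v$ on $\mathcal D$. It contains
$$
\mu=\Lambda(t_1,\bar\beta,\varepsilon)\qquad\text{and}\qquad\nu=\Lambda(t_2,\bar\beta-\Delta/2,\varepsilon').
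$$
Apply Lemma 5.1 to these laws with the parameters (5.7). Since $\pi_\mu(t)\ge\bar\beta-\varepsilon t$, the resulting pairs $(\tau_n,a_n)$ satisfy
$$
a_n\ge\frac n{n+1}\Big(\bar\beta-\frac{\tau_n}n\Big),\qquad \tau_n+a_n\ge\bar t+\bar\beta.
$$
Along a subsequence, $\tau_n\to t$ and $\liminf a_n\ge\bar\beta+(\bar t-t)_+$. By (5.8) and Lemma 5.2,
$$
G(\bar t,\bar\beta)\le G\big(t,\bar\beta+(\bar t-t)_+\big)\le v.
$$
Hence $\beta(\bar t)\ge\bar\beta$. The continuous function $\beta$ is locally midpoint concave on $[0,v)$, and is therefore concave on $[0,v]$. $\square$

We call $\rho$ *strictly monotone* if $\rho(\mu)<\rho(\nu)$ whenever $\nu\ne\mu$ stochastically dominates $\mu$.

**Corollary 5.1.** *Suppose that the assumptions and the equivalent statements of Theorem 5.1 hold.*

*(i) If $\rho$ is translation invariant, then $\rho(Y)=\min_{t\ge0}\{t+\psi(\mathbf E(Y-t)_+)\}$ for a convex non-decreasing $\psi:[0,\infty)\to[0,\infty]$.*

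*(ii) If $\rho$ is translation invariant and positively homogeneous, then $\rho=\mathrm{CVaR}_\alpha$ for some $\alpha\in[0,1)$.*

*(iii) If $\rho$ is strictly monotone, then $\rho$ is the mean.*

*Conversely, every $\mathrm{CVaR}_\alpha$ with $\alpha\in[0,1)$ satisfies the statements of Theorem 5.1.*

**Proof.** By monotonicity, the function in (5.2) equals $\sup\{\rho(t+Z):Z\ge0,\ \mathbf EZ\le a\}$. Under (a), this is $t+\psi(a)$ with $\psi=G(0,\cdot)$. Quasi-convexity at the points $(v-\psi(a_i),a_i)$, for large $v$, shows that $\psi$ is convex.

If (b) also holds, then $\psi(0)=0$ and $\psi(a)=\kappa a$ for $a>0$, with $\kappa\in[1,\infty]$. The value $\kappa=\infty$ gives the essential supremum, which violates (e). This proves (ii). The converse follows from (2.6).

For (iii), let $t$ attain the minimum in (5.1). Then $\rho(Y\vee t)\le\rho(Y)$, so $Y\ge t$ almost surely. Hence $\rho(Y)=G(0,\mathbf EY)$ whenever $Y$ has an atom at zero. Any $Y$ is a bounded limit in law of the losses $Y\mathbb I_A/\Pr(A)$, where $A$ is independent of $Y$ and $\Pr(A)\uparrow1$. These have an atom at zero and the same mean as $Y$. By (e), $\rho$ depends only on the mean, and (d) completes the proof. $\square$

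### 5.2. Pareto optimality

For the preferences in Theorem 5.1, a robust contract is also efficient for the two parties under a single plausible model.

**Corollary 5.2.** *Suppose that the assumptions and statements of Theorem 5.1 hold. Let $\mathcal S$ be generated by finitely supported laws $\mathcal P_1,\dots,\mathcal P_m$, and fix $b\ge0$. There is a mixture $\mathcal P^*$ of at most two of them with $W(b;\mathcal S)=W(b;\{\mathcal P^*\})$. Every solution $R^*$ of (2.3) is weakly Pareto optimal under $\mathcal P^*$: any contract with lower retained risk under $\mathcal P^*$ has a strictly higher expected cost to the seller under $\mathcal P^*$.*

**Proof.** Let $w$ be the largest value of $W(b;\cdot)$ over the segments joining two generators. The sets
$$
T_k=\{t:\ (t,a)\in K_w\text{ and }\pi_{\mathcal P_k}(t)\le a+b\text{ for some }a\}
$$
are intervals. By (5.5) they intersect pairwise, so they have a common point $t$. Using the largest of the associated values of $a$, we see as in Step 1 that $R_{t,b}$ has worst-case risk at most $w$ over $\mathcal S$.

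On a maximising segment, $w=\sup_{\mathcal P}W(b;\{\mathcal P\})$. The function $W(b;\{\mathcal P\})$ is continuous along the segment, by (5.6) if $b>0$, and because it equals $\rho(\mathcal P)$ if $b=0$. The supremum is therefore attained at some $\mathcal P^*$, and (2.4) gives the claimed equality.

Finally, the retained risk of $R^*$ under $\mathcal P^*$ is at most $W(b;\{\mathcal P^*\})$. Any contract with lower risk under $\mathcal P^*$ must thus cost more than $b\ge\mathbf E_{\mathcal P^*}R^*(X)$. $\square$

## 6. Numerical illustrations

All examples use the expected value premium, and all values are exact. For a distortion risk measure with distortion $g$, definition (4.1) reduces to $\Gamma=\sup_{0<s\le1}\min\{\kappa s,1\}/g(s)$. If $g$ is concave and $\kappa<\infty$, then $\kappa=g'(0+)$ and $\Gamma=1/g(1/\kappa)$.

**Table 6.1.** Worst-case factor by which excluding moral hazard raises the retained risk at a fixed premium, for $0<\alpha<1$.

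| Risk measure | $\kappa$ | $\Gamma$ |
|---|---|---|
| $\mathrm{CVaR}_\alpha$ | $1/(1-\alpha)$ | $1$ |
| $(1-w)\mathbf E+w\,\mathrm{CVaR}_\alpha$, $0<w<1$ | $1+w\alpha/(1-\alpha)$ | $\kappa/(1-w+w\kappa)$ |
| Gini, $g(s)=2s-s^2$ | $2$ | $4/3$ |
| Dual power, $g(s)=1-(1-s)^n$, $n\ge2$ | $n$ | $1/(1-(1-1/n)^n)$ |
| Proportional hazard, $g(s)=s^p$, $0<p<1$ | $\infty$ | $\infty$ |
| $\mathrm{VaR}_\alpha$ | $1/(1-\alpha)$ | $\infty$ |

The first example is a concrete instance of Lemma 4.1.

**Example 6.1.** Let $\rho=\frac12(\mathbf E+\mathrm{CVaR}_{3/4})$ and $b=10$, and let $\mathcal S$ be generated by
$$
\mathcal P_0=\tfrac35\delta_0+\tfrac3{20}\delta_1+\tfrac14\delta_{41},\qquad \mathcal P_1=\tfrac45\delta_2+\tfrac15\delta_{42}.
$$
The contract with $R(1)=0$, $R(2)=2$, $R(41)=40$ and $R(42)=42$ is affordable and has worst-case risk $0.7$. For an affordable comonotone contract, put $\tau=\min\{I(2),1\}$ and $u=I(42)$. Inequality (4.5) gives $u-\tau\ge1.6(1-\tau)$. The risk under $\mathcal P_1$ is then at least $\tau+(u-\tau)/2\ge0.8$.

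The next example shows that convexity of $\mathcal S$ cannot be dropped from Theorem 3.1.

**Example 6.2.** Let $\rho=\mathrm{CVaR}_{1/2}$, $b=2$ and
$$
\mathcal P_0=\tfrac34\delta_0+\tfrac14\delta_{10},\qquad \mathcal P_1=\tfrac45\delta_1+\tfrac15\delta_{11}.
$$
Take the worst case over these two laws only. The affordable contract with $R(1)=0$, $R(10)=8$ and $R(11)=10$ has risk $1$ under both. For an affordable comonotone contract, $t=I(1)$ and $u=I(11)$ satisfy $u\ge I(10)\ge2$ and $(4t+u)/5\ge1$. Its risk under $\mathcal P_1$ is
$$
\frac{3t+2u}5=\frac34\cdot\frac{4t+u}5+\frac u4\ge\frac54.
$$
Once mixtures are admitted, Theorem 3.1 shows that $\frac67(X-\frac23)_+$ is optimal among all contracts, with value $\frac43$.

Corollary 5.2 concerns efficiency between the two parties. Asimit et al. (2017) study a different notion, which compares a contract across models. That notion can conflict with comonotonicity even for CVaR.

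**Example 6.3.** Let $\rho$ be any CVaR, let $b=2$, and let $\mathcal S$ be generated by $\delta_4$ and $\frac12(\delta_0+\delta_5)$. Then $W=2$, and every optimal comonotone contract has $I(4)=2\le I(5)$. The affordable contract with $I(4)=2$ and $I(5)=1$ is no worse under any model, and it is strictly better under the second generator.

## 7. Conclusions

When the premium must be adequate under every plausible model, risk aversion no longer justifies restricting attention to comonotone contracts. For the expected value premium and monotone, continuous, law-invariant certainty equivalents, the restriction is free for all convex uncertainty sets and budgets exactly when (5.1) holds. Translation invariance and positive homogeneity then single out CVaR. For this class, a deductible with coinsurance is optimal. On finitely generated sets it is also weakly Pareto optimal under a least favourable mixture of two models.

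For the risk measures of Section 4, the number $\Gamma$ is the exact worst-case cost of the restriction, measured on the retained risk at a fixed premium. The extremal examples use large budgets, so the relative effect on the total cost, premium included, can be much smaller. Our characterisations quantify over all uncertainty sets, and a particular set may still admit a comonotone optimum for other preferences.
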